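# Stable openness and optimality conditions in terms of minors of the usual gradients

Claude

*Autonomous unpublished manuscript*

An open mapping theorem is proved for maps $F$ from $R^n$ to $R^m$, $m\le n$. It uses only the usual gradients of the components, through the density $J$ of $dF_1\wedge\dots\wedge dF_m\wedge\omega$, where $\omega$ is a bounded closed form. If $F$ is locally Lipschitzian, $m<n$, $J>0$ almost everywhere and $1/J$ is locally in $L^{n-1}$, then $F$ is open and its values persist under small continuous perturbations. The exponent cannot be lowered. The same conclusion holds for nonconstant continuous $W^{1,m}$ maps on a domain, $m\ge2$, whose distortion relative to $J$ is locally in $L^p$ with $p>n-1$. This carries the openness theorems of Reshetnyak and of Manfredi and Villamor over to underdetermined systems.

For Lipschitzian programs with fewer equality constraints than variables, we deduce a multiplier rule and sufficient conditions of every order. Under a constraint qualification, these conditions are also necessary for semialgebraic data, and minima of finite order are stable under continuous perturbations of all the data.

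AMS subject classification. Primary: 90C30, 49J52. Secondary: 30C65, 90C31.

KEY WORDS: open mapping theorem, higher-order optimality conditions, Lipschitzian functions, mappings of finite distortion.

## 1. Introduction

Chaney [5] obtained sufficient optimality conditions for nondifferentiable programs by means of Clarke's generalized gradients. Studniarski [21] asked whether the usual gradients, taken only where they exist, could serve instead. He proved that they can in a test of radial type, namely a lower bound for $\nabla g(x)\cdot(x-\bar x)$, where $g$ is a Lipschitzian minorant of the objective on the feasible set. He also deduced stability of the minimum point, in the sense of Hyers [11], under perturbations of the objective. His test is linear in a single gradient, and therefore passes to the convex hull which defines the generalized gradient.

If Lipschitzian equality constraints are to be described by their own gradients, one needs an open mapping theorem. Full rank of the usual Jacobian matrices is not enough, as the function $|x|$ shows. The theorems of Clarke [6] and Pourciau [19] require full rank on the whole convex hull of the limiting matrices. Mordukhovich [15] characterized openness at a linear rate by the coderivative, but the coderivative is not determined by the limits of the usual gradients (compare $|x|$ and $-|x|$).

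For square systems there is another approach, based on the sign of the determinant. Reshetnyak [20] proved that a nonconstant continuous $W^{1,n}$ map with $|DF|^n\le K\det DF$ is open and discrete. Manfredi and Villamor [13] allowed $K\in L^p$, $p>n-1$. Lipschitzian and semismooth versions are given in [14] and [10]. These arguments depend on the fibres being totally disconnected, so that a local degree exists. The fibres of a constraint map usually have positive dimension.

We prove such a theorem for every $m\le n$, with a linear combination of the maximal minors in place of the determinant. This substitute for the determinant occurs in the work of Iliashenko and Karigiannis [12] on smooth horizontally conformal maps with calibrated fibres. Related differential forms were studied in [9], and Pankka [17] treats the opposite case, where the target has the larger dimension. We know of no earlier open mapping theorem under our hypotheses for $1<m<n$.

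The theorem is stated and proved in § 2. It is applied to optimality conditions in § 3 and to the stability of constrained minima in § 4. In § 5 these conditions are compared with the classical ones and with those based on generalized gradients.

We use the following notation. Throughout, $n\ge2$, $B(x,r)$ is a closed Euclidean ball, $|DF|$ is the operator norm, $\mathcal H^d$ is Hausdorff measure, and $t_+=\max(t,0)$. The letter $C$ denotes constants which may change from line to line.

Let $U\subset R^n$ be open and $1\le m\le n$. An $(n-m)$-form $\omega$ on $U$ is *admissible* if its coefficients are bounded and measurable and $d\omega=0$ in the sense of distributions. For $F\in W^{1,m}_{loc}(U,R^m)$ we define $J=J_\omega F$ by

$$dF_1\wedge\dots\wedge dF_m\wedge\omega=J\,dx_1\wedge\dots\wedge dx_n. \tag{1.1}$$

Constant forms $\omega$ give exactly the linear combinations of the $m\times m$ minors of $DF$.

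A continuous map $F$ is *stably open* at $\bar x$ if, for every ball $B=B(\bar x,r)\subset U$, there is $\delta>0$ such that every continuous $\tilde F:B\to R^m$ with $|\tilde F-F|\le\delta$ on $B$ takes the value $F(\bar x)$. Constant perturbations show that $F(B)$ is then a neighbourhood of $F(\bar x)$.

## 2. The main result

Let $U$ be open and connected, $\bar x\in U$, and let $\omega$ be admissible. Let $F:U\to R^m$ be continuous and belong to $W^{1,m}_{loc}$.

**THEOREM 2.1.** *The map $F$ is stably open at $\bar x$ in each of the following cases.*

(i) *$F$ is locally Lipschitzian, $J>0$ a.e., and $1/J\in L^p_{loc}(U\setminus\{\bar x\})$ for some $p$ with $p\ge n-1$ and $p>m-1$.*

(ii) *$m\ge2$, $F$ is not constant, and $|DF|^m\le KJ$ a.e., where $0<K\in L^p_{loc}(U\setminus\{\bar x\})$ for some $p>n-1$.*

**REMARKS 2.2.** (a) For $m<n$, case (i) admits $p=n-1$. No exponent $p<n-1$ suffices in either case. To see this, we adapt an example of Ball [2]. Write $x'=(x_2,\dots,x_n)$ and take

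$$F(x)=(e^{x_1}|x'|,x_2,\dots,x_m),\qquad \omega=dx_{m+1}\wedge\dots\wedge dx_n.$$

Then $J=e^{x_1}|x'|$, so $1/J$ and $|DF|^m/J$ are locally in $L^p$ for all $p<n-1$. Yet $F_1\ge0=F_1(0)$, so $F$ is not open at $0$. We make no claim about $p=n-1$ in case (ii).

(b) No integrability of $1/J$ or $K$ is required at $\bar x$ itself. The gradients may degenerate there to any order.

(c) Identity (2.3) below is of the type used for $m=n$ by Onninen and Zhong [16], and Step 1 in case (ii) follows [13]. The choice of spheres in Step 2 is taken from Bella and Schäffner [3], and Step 4 is Moser's iteration. The form $\Theta$ is a familiar way of recording topological singularities [1]. The local degree is replaced by Lemma 2.3, which says that zeros removable by perturbation carry no flux. The remaining estimates show that zeros without flux cannot exist.

We now prepare the proof. We may assume that $p<\infty$ and $F(\bar x)=0$. In both cases $J\ge0$, and $DF=0$ a.e. on $\{J=0\}$.

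Call a closed ball $B\subset U$ *unstable* if $F|_B$ is a uniform limit of continuous maps without zeros. Balls contained in an unstable ball are unstable. We must show that no ball centred at $\bar x$ is unstable. A *cut-off function* on $B$ is a nonnegative Lipschitzian function with compact support in the interior of $B$.

The form

$$\alpha=|y|^{-m}\sum_{i=1}^m(-1)^{i-1}y_i\,dy_1\wedge\dots\wedge\widehat{dy_i}\wedge\dots\wedge dy_m$$

is closed on $R^m\setminus\{0\}$, and $d|y|\wedge\alpha=|y|^{1-m}dy_1\wedge\dots\wedge dy_m$. Put $Z=F^{-1}(0)$ and $\rho=|F|$. Let $\Theta=F^*\alpha$ outside $Z$ and $\Theta=0$ on $Z$. Define a vector field $A$ by requiring $d\chi\wedge\Theta\wedge\omega=(\nabla\chi\cdot A)\,dx$ for all $\chi$. Almost everywhere outside $Z$,

$$\nabla\rho\cdot A=\rho^{1-m}J,\qquad |A|\le C|\Theta|\le C\rho^{1-m}|DF|^{m-1}. \tag{2.1}$$

In particular, $J$ and $\Theta$ vanish a.e. on each level set $\{\rho=c\}$, $c>0$.

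Let $G$ be a continuous $W^{1,m}_{loc}$ map without zeros on an open set, and let $\chi\in W^{1,m}$ have compact support in that set. Then

$$\int d\chi\wedge G^*\alpha\wedge\omega=0. \tag{2.2}$$

For smooth $G$ and $\chi$ this follows from $d\alpha=0$ and $d\omega=0$. The general case follows by mollification, since the pull-backs converge in $L^{m/(m-1)}_{loc}$ (for $m=1$ they are locally constant).

Take $G=F$ and $\chi=\eta\,\phi(\rho)$. Here $\eta$ is a cut-off function, and $\phi$ is Lipschitzian, piecewise $C^1$ and zero near $0$. We obtain

$$\int\eta\,\phi'(\rho)\rho^{1-m}J=-\int\phi(\rho)\,\nabla\eta\cdot A. \tag{2.3}$$

**LEMMA 2.3.** *Let $\eta$ be a cut-off function on an unstable ball $B$. Suppose that $\mathcal H^{n-m+1}(Z\cap\operatorname{supp}\eta)=0$ and $\int|\nabla\eta||\Theta|<\infty$. Then $\int\nabla\eta\cdot A=0$. Consequently, (2.3) holds for this $\eta$ also when $\phi$ is merely constant near $0$.*

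*Proof.* We show that $\int d\eta\wedge\Theta\wedge\omega=0$ for every admissible $\omega$. By mollification and dominated convergence, we may take $\omega$ smooth near $B$. By the Poincaré lemma and linearity, we may then take $\omega=d\pi_1\wedge\dots\wedge d\pi_{n-m}$ with smooth $\pi_j$ (or $\omega=1$ if $m=n$).

The map $P=(\eta,\pi_1,\dots,\pi_{n-m})$ is Lipschitzian on $B$. Hence

$$N=P(Z\cap\operatorname{supp}\eta)\cup(\{0\}\times R^{n-m})$$

is a closed null set in $R^{n-m+1}$. Let $\sigma$ be a smooth function with compact support disjoint from $N$, and put $\tau(t,z)=\int_0^t\sigma(t',z)\,dt'$. Then $\tau\circ P$ is Lipschitzian, vanishes outside $\operatorname{supp}\eta$, and satisfies

$$d(\tau\circ P)\wedge\omega=(\sigma\circ P)\,d\eta\wedge\omega.$$

The function $\sigma\circ P$ vanishes outside a compact set $Q$ disjoint from $Z$. Choose $c>0$ with $\rho\ge3c$ on $Q$. Since $B$ is unstable, there is a map $\tilde F$ without zeros on $B$ such that $|\tilde F-F|<c$. By the Weierstrass theorem we may take it smooth.

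Let $\chi$ be a Lipschitzian function on $B$ with values in $[0,1]$, equal to $0$ where $\rho\le c$ and to $1$ where $\rho\ge2c$. Then $G=\chi F+(1-\chi)\tilde F$ has no zeros and equals $F$ near $Q$. By (2.2),

$$\int(\sigma\circ P)\,d\eta\wedge\Theta\wedge\omega=\int d(\tau\circ P)\wedge G^*\alpha\wedge\omega=0.$$

Now let $\sigma\ge0$ increase to the indicator of the complement of $N$. By the coarea formula, $d\eta\wedge\omega=0$ a.e. on $P^{-1}(N)$. Dominated convergence gives the first assertion. For the second, apply (2.3) to $\phi-\phi(0)$. ∎

**LEMMA 2.4.** *Let $B(x_0,R)$ be unstable, $F(x_0)=0$, and suppose that $Z$ has zero $\mathcal H^{n-m+1}$ measure in the interior of this ball. Then $Z$ meets every sphere with centre $x_0$ and radius $r\in\,]0,R[$.*

*Proof.* Suppose that the sphere of radius $r$ misses $Z$. Then there are $c>0$ and a cut-off function $\eta$, equal to $1$ on $B(x_0,r)$, such that $\rho\ge c$ on this sphere and on the support of $\nabla\eta$. Lemma 2.3 applies to $\eta$.

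Use (2.3) with $\phi(t)=\min(\max(t,\varepsilon),c)-c$, where $0<\varepsilon<c$. The right-hand side is zero. Letting $\varepsilon\to0$, we find that $J=0$, and hence $DF=0$, a.e. on $B(x_0,r)\cap\{0<\rho<c\}$. Thus $\min(\rho,c)$ is constant on $B(x_0,r)$. This is impossible, since it equals $0$ at the centre and $c$ on the boundary. ∎

*Proof of Theorem 2.1.* Suppose that a ball centred at $\bar x$ is unstable. By Lemma 2.4, its interior contains a zero $x_0\ne\bar x$. A small ball centred at $x_0$ is also unstable and does not contain $\bar x$.

Write $B_r=B(0,r)$. After a translation and a dilation, we may therefore assume that $B_2$ is unstable, that $F(0)=0$, and that $\rho\le1/e$ on $B_2$. We may also assume that $1/J$ in case (i), or $K$ in case (ii), belongs to $L^p(B_2)$.

**Case (i).** Here $|A|\le C|\Theta|\le C\rho^{1-m}$. The set $Z$ is Lebesgue null, because $J=0$ a.e. on it.

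Suppose that $\phi$ is monotone and that (2.3) holds, with finite sides, for $\eta^{p+1}$ in place of $\eta$. Hölder's inequality with exponents $(p+1)/p$ and $p+1$ gives

$$\int\eta^{p+1}|\phi'(\rho)|\rho^{1-m}J\le C\int_{\{\phi(\rho)\ne0\}}|\nabla\eta|^{p+1}\,\frac{|\phi(\rho)|^{p+1}}{|\phi'(\rho)|^{p}}\,\rho^{1-m}J^{-p}. \tag{2.4}$$

We shall also use the following implications, for $0\le k<n$, in the interior of $B_2$:

$$\rho^{-k(p+1)/p}J\in L^1_{loc}\ \Longrightarrow\ \rho^{-k}\in L^1_{loc}\ \Longrightarrow\ \mathcal H^{n-k}(Z)=0. \tag{2.5}$$

The first follows from Hölder's inequality and $J^{-p}\in L^1$. For the second, note that $\rho\le C\varepsilon$ on the $\varepsilon$-neighbourhood of a compact part of $Z$. This neighbourhood therefore has measure $o(\varepsilon^k)$, so the compact part is covered by $o(\varepsilon^{k-n})$ balls of radius $\varepsilon$.

Put $a=1-(m-1)/p\in\,]0,1]$. First take $\phi(t)=(t^a-\varepsilon)_+$. Where $\phi\ne0$ and $t\le1$,

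$$\phi^{p+1}|\phi'|^{-p}t^{1-m}\le a^{-p}t^{a+p+1-m}\le a^{-p}.$$

Letting $\varepsilon\to0$ in (2.4), we get $\rho^{a-m}J\in L^1_{loc}$. Since $m-a=(m-1)(p+1)/p$, (2.5) shows that $\Theta\in L^1_{loc}$ and $\mathcal H^{n-m+1}(Z)=0$ in the interior of $B_2$. Hence Lemma 2.3 applies to every cut-off function.

Next take $\phi(t)=(t^a+\varepsilon)^{-p}$. Identity (2.3) holds for $\phi(\max(t,\delta))$. Letting $\delta\to0$, by monotone convergence on the left and dominated convergence on the right, we see that it holds for $\phi$ with finite sides. A direct calculation gives

$$\phi^{p+1}|\phi'|^{-p}t^{1-m}=(pa)^{-p},\qquad |\phi'(t)|\,t^{1-m}\uparrow pa\,t^{-p-1}\quad(\varepsilon\downarrow0).$$

Thus (2.4) yields $\rho^{-p-1}J\in L^1_{loc}$. As $p\ge n-1$, we may apply (2.5) with $k=n-1$. So $Z$ has zero $\mathcal H^1$ measure in the interior of $B_2$, and it misses almost every sphere there centred at $0$. This contradicts Lemma 2.4.

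**Case (ii).** Put $u=-\log\rho\ge1$. Let $E=J/\rho^m$ outside $Z$ and $E=0$ on $Z$. By (2.1),

$$|\nabla u|^m\le KE,\qquad |A|\le C|\Theta|\le C(KE)^{(m-1)/m}.$$

Identity (2.3) becomes

$$\int\eta^mh'(u)E=\int h(u)\,\nabla(\eta^m)\cdot A \tag{2.6}$$

for Lipschitzian, piecewise $C^1$ functions $h$ vanishing near $+\infty$. Whenever $h$ is monotone and (2.6) holds with finite sides, Hölder's inequality gives

$$\int\eta^m|h'(u)|E\le C\int_{\{h(u)\ne0\}}K^{m-1}|\nabla\eta|^m\frac{|h(u)|^m}{|h'(u)|^{m-1}}, \tag{2.7}$$

with $C$ independent of $h$ and $\eta$.

Set $s=mp/(p+1)$, so that $m-1<s<m$. Write $\|\cdot\|_r$ for the norm of $W^{1,s}(B_r)$. If $\Phi$ is Lipschitzian, piecewise $C^1$ and constant near $+\infty$, then Hölder's inequality and $K\in L^p$ give

$$\|\nabla\Phi(u)\|_{L^s(B_r)}^m\le C\int_{B_r}|\Phi'(u)|^mE. \tag{2.8}$$

We apply (2.8) to powers of $u$ by truncation.

*Step 1. The zero set is small.* Take $h(t)=(t^{1-m}-k^{1-m})_+$ in (2.7) and let $k\to\infty$. Since $K^{m-1}$ is integrable, $u^{-m}E$ is locally integrable in the interior of $B_2$.

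By (2.8), the functions $\log\min(u,k)$ have gradients bounded in $L^s_{loc}$. If $F\not\equiv0$ on the ball, Poincaré's inequality bounds these functions in $W^{1,s}_{loc}$. After division by $\log k$, they equal $1$ near $Z$ and tend to $0$ in $W^{1,s}_{loc}$. Thus $Z$ has zero $s$-capacity in the interior of the ball. Such a set is $\mathcal H^d$-null for every $d>n-s$ [8, § 4.7.2], and in particular for $d=n-m+1$.

This argument applies to every small ball centred at a zero other than $\bar x$, provided $F\not\equiv0$ on it. If $Z$ had interior points, we could centre such a ball at a boundary point of the interior of $Z$, because $U\setminus\{\bar x\}$ is connected and $F$ is not constant. That would be a contradiction. The proviso is therefore always satisfied, and

$$\mathcal H^{n-m+1}(Z\cap B_1)=0,\qquad \int_{B_1}u^{-m}E<\infty. \tag{2.9}$$

*Step 2. Choice of cut-off functions.* Let $\bar s=mp/(p-m+1)$. Then $1/s-1/\bar s=1/p<1/(n-1)$. Fix $\kappa>1$ so close to $1$ that

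$$\frac1s-\frac1{\kappa\bar s}<\frac1{n-1},\qquad \frac1s-\frac1{\kappa s}<\frac1n.$$

Let $\Sigma_t$ be the boundary of $B_t$. Take $1/2\le r<R\le1$ and a nonnegative $v\in W^{1,s}(B_R)$. For a.e. $t\in\,]1/2,R[$, the inequalities of Hölder and Sobolev on $\Sigma_t$ give

$$\int_{\Sigma_t}K^{m-1}v^{m\kappa}\le\|K\|_{L^p(\Sigma_t)}^{m-1}\|v\|_{L^{\kappa\bar s}(\Sigma_t)}^{m\kappa}\le C\|K\|_{L^p(\Sigma_t)}^{m-1}\|v\|_{W^{1,s}(\Sigma_t)}^{m\kappa}. \tag{2.10}$$

Consider the radii $t\in\,]r,R[$ for which the integrals of $K^p$ and of $v^s+|\nabla v|^s$ over $\Sigma_t$ are at most $4/(R-r)$ times their integrals over $B_R$. By Chebyshev's inequality, they form a set of measure at least $(R-r)/2$. Let $T$ be any compact subset of it with measure $|T|\ge(R-r)/4$, and put

$$\eta(x)=\big|\,T\cap[\,|x|,+\infty[\,\big|\,/\,|T|.$$

This is a cut-off function on $B_R$, bounded by $1$ and equal to $1$ on $B_r$. Integrating (2.10) over $T$, we obtain

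$$\Big(\int K^{m-1}|\nabla\eta|^mv^{m\kappa}\Big)^{1/m}\le C(R-r)^{-\gamma}\|v\|_R^\kappa, \tag{2.11}$$

where $C$ and $\gamma$ do not depend on $v$, $r$, $R$ or $T$.

*Step 3. The form $\Theta$ is integrable on almost every sphere $\Sigma_t$, $1/2<t<3/4$.* Define

$$D_j=\{2^j<u<2^{j+1}\},\qquad w_j(r)=2^{-j}\Big(\int_{B_r\cap D_j}E\Big)^{1/m},\qquad v_j=\min\big((2^{-j}u-1)_+,1\big).$$

By (2.9), $w_j(1)\to0$. For large $j$, the functions $v_j$ vanish on a fixed subset of $B_{1/2}$ of positive measure. Hence (2.8) and Poincaré's inequality give

$$\|v_j\|_R\le Cw_j(R)\qquad(1/2\le R\le1). \tag{2.12}$$

Choose $\eta$ as in Step 2 for $v=v_{j-1}$, and put $X_i=2^{-i}\int_{D_i}\eta^mE$. Let $h$ vanish outside $[2^j,2^{j+2}]$, equal $1$ at $2^{j+1}$, and be affine on the two intervals between these points. The left-hand side of (2.6) is then $X_j-X_{j+1}$. Since $v_{j-1}=1$ wherever $h(u)\ne0$, we get

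$$|X_{j+1}-X_j|\le C\big(2^j(X_j+X_{j+1})\big)^{(m-1)/m}\,Y,$$

where $Y$ is the left-hand side of (2.11).

Put $\theta=2^{-(m-1)/m}$. It follows that $X_{j+1}^{1/m}\le X_j^{1/m}+C\theta^{-j}Y$. Indeed, this is trivial if $X_{j+1}\le X_j$, and otherwise we divide by $X_{j+1}^{(m-1)/m}$. Moreover, $w_i(r)\le\theta^iX_i^{1/m}\le w_i(R)$. By (2.11) and (2.12), for large $j$,

$$w_{j+1}(r)\le\theta\,w_j(R)+C(R-r)^{-\gamma}w_{j-1}(R)^\kappa. \tag{2.13}$$

Fix $\lambda\in\,]\theta,1[$ and put $r_i=\frac34+\frac1{4(i+1)}$. Choose $\varepsilon>0$ so small that

$$C(r_i-r_{i+1})^{-\gamma}\varepsilon^{\kappa-1}\lambda^{(\kappa-1)i-\kappa}\le\lambda-\theta\quad\text{for all }i\ge1.$$

This is possible because $(r_i-r_{i+1})^{-\gamma}$ grows only polynomially. For large $j_0$, the inequality $w_{j_0+i}(r_i)\le\varepsilon\lambda^i$ holds for $i=0,1$. By (2.13) and induction, it holds for all $i$. Therefore

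$$w_j(3/4)=O(\lambda^j)\quad\text{for every }\lambda>\theta. \tag{2.14}$$

If $0<b<(m-1)/m$, then $2^b\theta<1$, so $\sum_j2^{jbm}w_j(3/4)^m$ converges. By (2.8) and Poincaré's inequality,

$$u^b\in W^{1,s}(B_{3/4})\quad\text{for }0<b<(m-1)/m. \tag{2.15}$$

Again fix $\lambda>\theta$. By (2.12) and (2.14), the series $\sum_j\lambda^{-jm}w_j(3/4)^m$ and $\sum_j\lambda^{-js}\|v_j\|_{3/4}^s$ converge. Fubini's theorem shows that, for a.e. $t\in\,]1/2,3/4[$, we have $K\in L^p(\Sigma_t)$ and

$$\int_{\Sigma_t\cap D_j}E=O\big((2\lambda)^{jm}\big),\qquad \|v_j\|_{W^{1,s}(\Sigma_t)}=O(\lambda^j).$$

For such $t$, Hölder's inequality and (2.10) give

$$\int_{\Sigma_t\cap D_j}|\Theta|\le C\Big(\int_{\Sigma_t\cap D_j}E\Big)^{\frac{m-1}m}\Big(\int_{\Sigma_t}K^{m-1}v_{j-1}^{m\kappa}\Big)^{\frac1m}=O\big((2^{m-1}\lambda^{m-1+\kappa})^j\big).$$

Since $2^{m-1}\theta^{m-1+\kappa}=\theta^{\kappa-1}<1$, these bounds are summable when $\lambda$ is close to $\theta$. The form $\Theta$ vanishes a.e. on the level sets of $u$, and it is integrable where $u$ is bounded. We conclude that

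$$\int_{\Sigma_t}|\Theta|<\infty\quad\text{for a.e. }t\in\,]1/2,3/4[. \tag{2.16}$$

*Step 4. The function $u$ is bounded.* Let $R\le3/4$. By (2.16), the set $T$ in Step 2 can be chosen so that $\int_{\Sigma_t}|\Theta|$ is bounded for $t\in T$. In view of (2.9), Lemma 2.3 then applies to $\eta^m$. Thus (2.6) holds for $h$ constant near $+\infty$. By truncation, it holds with finite sides for every bounded increasing $C^1$ function $h$.

For $b>(m-1)/m$, put $\beta=mb-m+1>0$ and take $h(t)=(t^{-\beta/(m-1)}+\varepsilon)^{1-m}$. Then

$$h^m(h')^{1-m}=\beta^{1-m}t^{mb},\qquad h'(t)\uparrow\beta\,t^{m(b-1)}\quad(\varepsilon\downarrow0).$$

From (2.7) and (2.8) we obtain

$$\|\nabla u^b\|_{L^s(B_r)}\le C\,\frac b\beta\,\Big(\int K^{m-1}|\nabla\eta|^mu^{mb}\Big)^{1/m}. \tag{2.17}$$

Choose $b_0$ with $b_0<(m-1)/m<\kappa b_0$. Put $b_i=\kappa^ib_0$, $R_i=\frac12+2^{-i-2}$ and $N_i=\|u^{b_i}\|_{R_i}$. By (2.15), $N_0<\infty$. The ratio $b/\beta$ is bounded for $b\ge b_1$.

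Apply (2.17) with $b=b_{i+1}$, and (2.11) with $v=u^{b_i}$, $r=R_{i+1}$ and $R=R_i$. Together with the embedding $W^{1,s}\subset L^{\kappa s}$ on balls, this gives

$$N_{i+1}\le C^{\,i+1}N_i^\kappa.$$

Since $\sum_i(i+1)\kappa^{-i}<\infty$, the sequence $N_i^{1/b_i}$ is bounded. It dominates the norm of $u$ in $L^{sb_i}(B_{1/2})$, so $u$ is essentially bounded on $B_{1/2}$. This contradicts the continuity of $F$ and $F(0)=0$. ∎

When $J$ is bounded away from zero, stable openness holds at a linear rate.

**COROLLARY 2.5.** *Given $L,c>0$ and a constant $(n-m)$-form $\omega$, there is $c_0>0$ with the following property. Let $F:B(x,r)\to R^m$ have Lipschitz constant at most $L$, and let $J_\omega F\ge c$ a.e. Then every continuous $\tilde F$ with $|\tilde F-F|\le c_0r$ on $B(x,r)$ takes the value $F(x)$.*

*Proof.* By scaling, assume $x=0$, $r=1$ and $F(0)=0$. If the assertion fails, there are such maps $F_k$ and continuous maps $\tilde F_k$ without zeros for which $\tilde F_k-F_k\to0$ uniformly. A subsequence of $F_k$ converges uniformly to a Lipschitzian map $F$. Minors converge weakly under uniform convergence with bounded Lipschitz constants [20], so $J_\omega F\ge c$ a.e. Since $F(0)=0$ and $F$ is a uniform limit of maps without zeros, this contradicts Theorem 2.1 (i). ∎

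## 3. Optimality conditions of arbitrary order

From now on, $f$, $g_i$ ($i\in I$) and $h_1,\dots,h_l$ are locally Lipschitzian functions on an open set $U$. Here $I$ is finite, $0\notin I$, and $0\le l<n$. Put $H=(h_1,\dots,h_l)$ and consider the problem

$$\text{minimize }f\text{ on }S=\{x\in U\mid g_i(x)\le0\ (i\in I),\ H(x)=0\}. \tag{P}$$

Let $I(x)=\{i\in I\mid g_i(x)=0\}$. Let $\Omega$ be the null set on which at least one of the data is not differentiable. We write $\Lambda^k$ for the Euclidean space of $k$-vectors of $R^n$ and set

$$\nu(z)=\nabla h_1(z)\wedge\dots\wedge\nabla h_l(z)\in\Lambda^l\qquad(z\notin\Omega),$$

with $\nu=1$ if $l=0$. The coordinates of $\nabla\varphi\wedge\nu$ are the maximal minors of the Jacobian matrix of $(\varphi,H)$. All limits as $z\to x$ are taken over $z\notin\Omega$, $z\ne x$.

**THEOREM 3.1.** *Let $\bar x$ be a local solution of* (P), *and let $\mathcal G=\{f\}\cup\{g_i\mid i\in I(\bar x)\}$. Then, for every $\xi\in\Lambda^{l+1}$ and every continuous $\psi:U\setminus\{\bar x\}\to\,]0,+\infty[$,*

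$$\liminf_{z\to\bar x}\ \psi(z)\min_{\varphi\in\mathcal G}\langle\nabla\varphi(z)\wedge\nu(z),\xi\rangle\le0. \tag{3.1}$$

*In particular,*

$$0\in\operatorname{co}\{\lim\nabla\varphi(z_k)\wedge\nu(z_k)\mid\varphi\in\mathcal G,\ z_k\to\bar x,\ z_k\notin\Omega\}. \tag{3.2}$$

*Proof.* Suppose that (3.1) fails. Let $\varphi_0$ be the maximum of $f-f(\bar x)$ and the functions $g_i$, $i\in I(\bar x)$. Almost everywhere, $\nabla\varphi_0$ equals the gradient of a member of $\mathcal G$.

Put $F=(\varphi_0,H)$, and let $\omega$ be the constant form which is Hodge dual to $\xi$. Then $J_\omega F=\langle\nabla\varphi_0\wedge\nu,\xi\rangle\ge c/\psi$ a.e. near $\bar x$, for some $c>0$. By Theorem 2.1 (i), every neighbourhood of $\bar x$ contains a point where $\varphi_0<0$ and $H=0$. This contradicts local optimality.

If (3.2) fails, separating $0$ from the compact convex set in (3.2) gives a violation of (3.1) with $\psi=1$. ∎

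We turn to sufficient conditions. For $\xi\in\Lambda^{l+1}$, put

$$M\varphi(x;\xi)=\liminf_{z\to x}\langle\nabla\varphi(z)\wedge\nu(z),\xi\rangle.$$

We call $x\in S$ *regular* if there are $\zeta\in\Lambda^l$ and $\zeta'\in\Lambda^{l+1}$ such that

$$\liminf_{z\to x}\langle\nu(z),\zeta\rangle>0,\qquad Mg_i(x;\zeta')>0\quad\text{for }i\in I(x). \tag{3.3}$$

Feasible points sufficiently close to a regular point are regular.

Fix $\bar x\in S$, an integer $q\ge1$ and a number $\mu\ge0$. Define

$$g_0(x)=|x-\bar x|,\qquad f_\mu(x)=f(x)-f(\bar x)-(\mu/q)|x-\bar x|^q.$$

**THEOREM 3.2.** *Consider the following statements.*

(a) *For every $x\in S\setminus\{\bar x\}$ close to $\bar x$, there is $\xi\in\Lambda^{l+1}$ such that*

$$Mf_\mu(x;\xi)>0\quad\text{and}\quad Mg_i(x;\xi)>0\ \text{ for }i\in I(x)\cup\{0\}. \tag{3.4}$$

(b) *For every $x\in S\setminus\{\bar x\}$ close to $\bar x$,*

$$f(x)>f(\bar x)+(\mu/q)|x-\bar x|^q. \tag{3.5}$$

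*Then* (a) *implies* (b). *If the data are semialgebraic and all points of $S\setminus\{\bar x\}$ close to $\bar x$ are regular, then* (b) *implies* (a).

*Proof.* Assume (a), and suppose that there are points $z\in S\setminus\{\bar x\}$ arbitrarily close to $\bar x$ with $f_\mu(z)\le0$. As in Chaney's approach [5], we pass to an auxiliary problem and minimize $f_\mu$ on the compact set $S\cap B(\bar x,|z-\bar x|)$.

There is a minimizer $x\ne\bar x$: if the minimum is $0$, take $x=z$. This point solves the problem of minimizing $f_\mu$ on $S$ under the additional active constraint $g_0\le g_0(x)$. Theorem 3.1, applied at $x$ with $\psi=1$, contradicts (3.4).

For the converse, we use the Tarski–Seidenberg theorem, curve selection and monotonicity [4]. Suppose that (b) holds and (a) fails. The set of points of $S\setminus\{\bar x\}$ at which (3.4) has no solution $\xi$ is semialgebraic. It therefore contains a semialgebraic $C^1$ curve $x(t)$, $0<t<t_0$, tending to $\bar x$ as $t\to0$.

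The functions $f_\mu(x(t))$ and $g_0(x(t))$ are positive for small $t$ and tend to $0$. After decreasing $t_0$, we may assume that their derivatives are positive and that $I(x(t))$ is constant.

If $\varphi$ is locally Lipschitzian and semialgebraic, then for a.e. $t$ we have $v\cdot x'(t)=(\varphi\circ x)'(t)$ for every $v$ in the Clarke generalized gradient of $\varphi$ at $x(t)$ [7, Theorem 5.8]. Fix $t$ for which this holds for all our functions, and put $x=x(t)$, $w=x'(t)$. As $z\to x$, the products $\nabla h_j(z)\cdot w$ and $\nabla g_i(z)\cdot w$, $i\in I(x)$, tend to $0$. The products $\nabla f_\mu(z)\cdot w$ and $\nabla g_0(z)\cdot w$ have positive limits.

Take $\zeta,\zeta'$ from (3.3). The interior product of $w$ with $\nu(z)$ tends to $0$. Hence, for each of our functions $\varphi$,

$$\langle\nabla\varphi(z)\wedge\nu(z),w\wedge\zeta\rangle=(\nabla\varphi(z)\cdot w)\langle\nu(z),\zeta\rangle+o(1).$$

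It follows that $\xi=w\wedge\zeta+\varepsilon\zeta'$ satisfies (3.4) for small $\varepsilon>0$. This contradicts the choice of the curve. ∎

**REMARK 3.3.** The proof that (a) implies (b) uses (3.4) only at points where $f_\mu\le0$. Without constraints, the choice $\xi=x-\bar x$ turns (3.4) into the radial test of [21]. Allowing other $\xi$ is what makes the converse possible. Curve selection is used in a related way by Pham [18].

The same $\xi$ must serve all the gradients near $x$. For example, let $f(x)=|x_2-x_1^2|-x_1^2$. At each point $z$ of differentiability near $0$, some vector has positive inner product with both $z$ and $\nabla f(z)$. Nevertheless, $0$ is not a local minimum.

## 4. Stability of minimum points under perturbations of the constraints

In [21, Theorem 3.4] the feasible set is fixed. Corollary 2.5 allows us to perturb the constraints as well, with no control on the derivatives of the perturbations.

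**THEOREM 4.1.** *Let $\bar x\in S$ be regular, and let statement* (a) *or* (b) *of Theorem 3.2 hold with $\mu>0$. Then there are $\varepsilon,\delta_0,C>0$ with the following property.*

*Let $0<\delta\le\delta_0$. On $B(\bar x,\varepsilon)$, let $\tilde f$ be lower semicontinuous and $\tilde g_i,\tilde h_j$ continuous, and suppose that they differ from $f,g_i,h_j$ by at most $\delta$. Then $\tilde f$ attains its minimum on the nonempty set*

$$\tilde S=\{x\in B(\bar x,\varepsilon)\mid\tilde g_i(x)\le0\ (i\in I),\ \tilde h_1(x)=\dots=\tilde h_l(x)=0\},$$

*and every minimizer $\tilde x$ satisfies $|\tilde x-\bar x|\le C\delta^{1/q}<\varepsilon$.*

*Proof.* Put $g=\max_{i\in I(\bar x)}g_i$ and $G=(g,H)$, omitting $g$ if $I(\bar x)$ is empty. Define $\tilde G$ in the same way. If $G$ has no components, take $x'=\bar x$ and $x''=\tilde x$ below.

By (3.3), we can choose $\varepsilon$, $c>0$ and a constant form $\omega$ such that $J_\omega G\ge c$ a.e. on $B(\bar x,2\varepsilon)$. We also arrange that, on this ball, the data are Lipschitzian, the inactive $g_i$ are at most $-c$, and (3.5) holds at the feasible points other than $\bar x$. Let $\delta_0$ be small.

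Corollary 2.5, with a radius proportional to $\delta$, gives a zero $x'$ of $\tilde G$ with $|x'-\bar x|\le C\delta$. Thus $\tilde S$ is nonempty and compact, and a minimizer $\tilde x$ exists. Comparing it with $x'$, we get $f(\tilde x)\le f(\bar x)+C\delta$.

The vector $y=(g(\tilde x)_+,H(\tilde x))$ has norm at most $C\delta$. Apply Corollary 2.5 at $\tilde x$ to the perturbation $G+y$. We obtain $x''$ with $|x''-\tilde x|\le C\delta$ and $G(x'')=G(\tilde x)-y$. Then $x''\in S$, and

$$(\mu/q)|x''-\bar x|^q\le f(x'')-f(\bar x)\le C\delta.$$

This proves the estimate for $\tilde x$. ∎

## 5. Comparison with the classical conditions

Suppose first that the data are continuously differentiable. Then (3.2) says that either the $\nabla h_j(\bar x)$ are linearly dependent, or their span contains a convex combination of the gradients of the members of $\mathcal G$. This is the Fritz John rule. Similarly, (3.3) is the Mangasarian–Fromovitz condition.

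For nondifferentiable data, Clarke's rule forms a convex hull before testing the rank, whereas (3.2) computes the minors first. We do not claim that (3.2) contains Clarke's rule. The following examples show that it gives additional information.

Identify $R^4$ with $\mathbb C^2$, write $z_k=x_k+iy_k$, and take $\omega=dx_1\wedge dy_1+dx_2\wedge dy_2$. For $F:\mathbb C^2\to\mathbb C$, formula (1.1) gives

$$J=\sum_{k=1}^2\big(|\partial F/\partial z_k|^2-|\partial F/\partial\bar z_k|^2\big).$$

**EXAMPLE 5.1.** Let $F(z)=z_1z_2/|z|$ and $F(0)=0$. This map is Lipschitzian, and

$$J=1-2|z_1z_2|^2/|z|^4\ge1/2.$$

Since $F$ is even, its generalized Jacobian at $0$ contains the zero matrix. Consider the problem of minimizing $\operatorname{Re}F$ subject to $\operatorname{Im}F=0$. The origin satisfies Clarke's rule with every choice of multipliers, but it violates (3.2). For the constraint system $F=0$, the origin is regular in the sense of (3.3), although the feasible set is a union of two planes.

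This example cannot be reduced to a uniformly nondegenerate square system by a linear choice of two variables. Such a choice would give a constant decomposable form $\omega'\ne0$ with $J_{\omega'}F\ge c>0$ near $0$.

To exclude this, split $\beta=dF_1\wedge dF_2$ and $\omega'$ into their self-dual and anti-self-dual parts. For a decomposable form, the two parts have equal norms. The values of $\beta^-$ at $(1,0)$ and $(0,1)$ are opposite. The maps $(z_1,z_2)\mapsto(e^{it}z_1,z_2)$ preserve $\beta$ and rotate the anti-self-dual forms about the axis through these two values. By connectedness, $\beta^-$ takes every direction. At a point where it is a positive multiple of $\omega'^-$,

$$J_{\omega'}F=\langle\beta^+,\omega'^+\rangle-\langle\beta^-,\omega'^-\rangle\le0.$$

By homogeneity, such points occur arbitrarily close to $0$.

Whenever Corollary 2.5 applies, the map is open at a linear rate and hence satisfies the criterion of [15]. In that situation, the corollary verifies the criterion from the usual gradients and adds stability under continuous perturbations. Theorems 2.1 and 3.1 also apply when the criterion fails.

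**EXAMPLE 5.2.** Let $F(z)=z_1z_2+Q(z)$, where $Q$ is locally Lipschitzian, $Q(0)=0$, and $|DQ(z)|\le|z|/3$ wherever the derivative exists. Then $F$ is strictly differentiable at $0$ with derivative zero. For the problem of minimizing $\operatorname{Re}F$ subject to $\operatorname{Im}F=0$, the origin therefore satisfies the first-order multiplier rules of both Clarke and Mordukhovich. However,

$$J\ge(2|z|/3)^2-(|z|/3)^2=|z|^2/3,$$

so (3.1) fails for $\psi(z)=|z|^{-2}$. Hence the origin is not a local solution, and by Theorem 2.1 the map $F$ is stably open there. No second derivatives of $Q$ are needed.
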